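# A SHORT ANALYSIS OF SEMI-DEFINITE ROUNDING FOR HYPERGRAPH COLORING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meurdesoif and Rottembourg bounded from below the expected size of the stable set obtained by Gaussian rounding of a semi-definite relaxation of Hypergraph Coloring. Their theorem concerns solutions of value $k>2$ and a sufficiently large bound on the mean degrees. We derive it in a few lines from one inequality, valid for all unit vectors and all positive thresholds, which follows from a pointwise comparison and a single exact integral. The proof removes one hypothesis and improves the constant.

**Résumé.** Meurdesoif et Rottembourg ont minoré la taille moyenne du stable obtenu par arrondi gaussien d'une relaxation semi-définie de la coloration d'hypergraphes, pour une solution de valeur $k>2$ et un majorant assez grand des degrés moyens. Nous déduisons leur théorème d'une seule inégalité, valable pour tous vecteurs unitaires et tout seuil positif. La preuve supprime une hypothèse et améliore la constante.

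**Keywords:** Semidefinite programming, hypergraph coloring, randomized rounding, stable set.

## 1. Introduction

In frequency assignment, some groups of transmitters cannot all receive the same frequencies, even when any two of them can. Such constraints lead to Hypergraph Coloring, where no hyperedge may be monochromatic. Meurdesoif and Rottembourg [6] met this problem in military radio networks. They proposed a Semi-Definite Programming (SDP) relaxation of it, together with a randomized procedure turning a relaxed solution into a stable set. Their main result, Theorem 4 of [6], bounds the expected size of this set.

The procedure is due to Karger *et al.* [4] in the case of graphs. Alon *et al.* [1] applied SDP to 2-colorable hypergraphs of dimension three. Bhattiprolu *et al.* [2] treated uniform hypergraphs under stronger promises, such as low discrepancy. For the statement of [6], which allows hyperedges of arbitrary mixed dimensions, we know of no proof other than the original one.

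The analyses in [4] and [6] have the same plan. They express the numbers of selected vertices and edges through Gaussian tails, show that a quotient of tails is large, and then estimate the remaining tail once more. In [6], the quotient requires a lemma of its own, with auxiliary inequalities in a parameter $\varepsilon$.

We will do without this quotient. Each vertex and each hyperedge receives a random score whose expectation is known exactly, and we subtract the scores. The resulting inequality involves no SDP parameter, and the theorem follows from it by substitution.

The ingredients are classical, and our contribution is this shorter route. Testing an edge on the sum of its vectors comes from [4], and from [6] for hyperedges. The integral we use appears in the proof of Lemma 7.4 of [4]; our comparison of scores is a pointwise form of Gordon's bounds on the normal tail [3].

Section 2 recalls the relaxation, Section 3 contains the whole proof, and Section 4 applies it to colorings.

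## 2. Hypergraph Coloring formulation

Let $H(V,E)$ be a hypergraph on $N\ge1$ vertices whose hyperedges have dimension (cardinality) between $2$ and $Q$. If $m_q$ hyperedges have dimension $q$, the *mean degree at dimension $q$* is $qm_q/N$. A set of vertices is *stable* if it contains no hyperedge.

Given a real $k>1$, we call a family of unit vectors $(u_i)_{i\in V}$ of $\mathbb R^d$ *$k$-feasible* if every hyperedge $e$, of dimension $q$, satisfies

$$
\sum_{i\in e}\ \sum_{j\in e\setminus\{i\}}u_i^Tu_j\ \le\ (q-1)(q-2)-\frac{2(q-1)}{k-1}. \tag{1}
$$

This is the hyperedge constraint of the relaxation in [6], so any relaxed solution of value $k$ is $k$-feasible. A coloring with $k$ colors also gives such a family. Indeed, send the colors to unit vectors with mutual products $-1/(k-1)$, and note that every hyperedge has at least $2(q-1)$ ordered pairs of distinct colors.

We denote the centroid of $e$ by $w_e=\frac1q\sum_{i\in e}u_i$, and put $\beta_q=1/q-1/q^2$. Adding $q$ to both sides of (1) and dividing by $q^2$ gives

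$$
\|w_e\|^2\ \le\ 1-\frac{2\beta_qk}{k-1}. \tag{2}
$$

The numbers $\beta_q$ decrease from $\beta_2=1/4$. Hence, for $k>2$, inequality (2) reads

$$
\|w_e\|\le\frac1{a_q}\le\frac1{a_Q},\qquad\text{where}\quad a_q=\sqrt{\frac{k-1}{(1-2\beta_q)k-1}}. \tag{3}
$$

## 3. Probabilistic primalization

We keep the notation of [6]: $\mathcal E$ is the expectation, and $\Phi(t)=e^{-t^2/2}/\sqrt{2\pi}$ is the normal *density*.

Fix a threshold $c>0$ and draw a standard normal vector $r\in\mathbb R^d$. A vertex $i$ is *captured* if $r^Tu_i\ge c$, and a hyperedge is captured if all its vertices are. Let $N'$ and $m'$ count the captured vertices and hyperedges. Discarding one vertex from each captured hyperedge leaves a stable set of at least $N'-m'$ captured vertices.

### 3.1. An inequality for arbitrary vectors

**Lemma 1.** *For any unit vectors $u_i$ and any $c>0$,*

$$
\mathcal E(N'-m')\ \ge\ \frac1c\left[N\Big(1-\frac1{c^2}\Big)\Phi(c)-\sum_{e}\|w_e\|\,\Phi\Big(\frac{c}{\|w_e\|}\Big)\right],
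$$

*where the sum runs over the hyperedges with $w_e\neq0$.*

*Proof.* For a vector $v\ne0$, the variable $Z=r^Tv/\|v\|$ is standard normal. Give $v$ the score $S(v)=1+1/Z^2$ if $r^Tv\ge c$, and $S(v)=0$ otherwise. Since $(1+1/t^2)\Phi(t)$ is the derivative of $-\Phi(t)/t$,

$$
\mathcal E\big(S(v)\big)=\int_{c/\|v\|}^{\infty}\Big(1+\frac1{t^2}\Big)\Phi(t)\,dt=\frac{\|v\|}{c}\,\Phi\Big(\frac c{\|v\|}\Big).
$$

A captured vertex has $0<S(u_i)\le1+1/c^2$, hence $(1-1/c^2)S(u_i)\le1$, and the other vertices score $0$. A captured hyperedge has $r^Tw_e\ge c$, hence $w_e\ne0$ and $S(w_e)\ge1$. So, for every $r$,

$$
N'-m'\ \ge\ \Big(1-\frac1{c^2}\Big)\sum_{i}S(u_i)-\sum_eS(w_e).
$$

Taking expectations gives the lemma. □

### 3.2. The theorem of Meurdesoif and Rottembourg

We abbreviate

$$
\beta=\frac1Q-\frac1{Q^2},\qquad \lambda=\frac{\beta}{1-2\beta},\qquad \gamma=\frac{(1-2\beta)k-1}{2\beta k}.
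$$

**Theorem 1.** *Let the vectors $u_i$ be $k$-feasible, with $k>2$. For $2\le q\le Q$, let $\Delta_q$ be at least the mean degree at dimension $q$, and suppose that*

$$
\tilde\Delta=\sum_{q=2}^Q\frac{\Delta_q}{qa_q}>\frac12,\qquad\quad \frac{8\beta k}{(k-2)\ln(2\tilde\Delta)}\ \le\ \varepsilon\ <\ 2\big(1-\sqrt\lambda\big).
$$

*Put $L=\ln\big((2+\varepsilon)\tilde\Delta\big)$ and $c=\sqrt{2\gamma L}$. Then*

$$
\mathcal E(N'-m')\ \ge\ \big((2+\varepsilon)\tilde\Delta\big)^{-\gamma}\,\frac{N}{2\sqrt{2\pi}}\,\frac{\lambda}{\sqrt L}. \tag{4}
$$

*Moreover, the factor $\lambda$ in (4) can be replaced by the larger number $(1-\varepsilon/2)\sqrt\lambda$.*

*Proof.* As $\beta\le1/4$, we have $\frac{k-2}{2\beta k}\le2\gamma<\frac1\lambda$. Multiplying by $L>\ln(2\tilde\Delta)>0$ and using the lower bound on $\varepsilon$, we get

$$
4/\varepsilon\ \le\ c^2\ \le\ L/\lambda. \tag{5}
$$

Since $a_Q^2=1+1/\gamma$, we have $\Phi(a_Qc)=e^{-L}\Phi(c)\le\Phi(c)/(2\tilde\Delta)$. There are at most $N\Delta_q/q$ hyperedges of dimension $q$, so (3) gives

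$$
\sum_e\|w_e\|\,\Phi\Big(\frac c{\|w_e\|}\Big)\ \le\ N\tilde\Delta\,\Phi(a_Qc)\ \le\ \frac{N\Phi(c)}2 .
$$

By Lemma 1 and then (5),

$$
\mathcal E(N'-m')\ \ge\ \frac{N\Phi(c)}{2c}\Big(1-\frac2{c^2}\Big)\ \ge\ \frac{N\Phi(c)}{2}\,\frac{(1-\varepsilon/2)\sqrt\lambda}{\sqrt L}.
$$

Finally $\Phi(c)=\big((2+\varepsilon)\tilde\Delta\big)^{-\gamma}/\sqrt{2\pi}$, and the upper bound on $\varepsilon$ says that $1-\varepsilon/2>\sqrt\lambda$. □

### 3.3. Comparison with the original statement

Inequality (4) is Theorem 4 of [6], with the same threshold and the same constant. Three points should be noted.

- The original also assumes $\varepsilon<1$, which we have not used. When it holds, our factor $(1-\varepsilon/2)\sqrt\lambda$ is of order $Q^{-1/2}$, whereas $\lambda$ is of order $Q^{-1}$.
- The conditions $k>2$ and $\tilde\Delta>1/2$ are implicit in [6]. The first is needed to define $a_2$. Without the second the statement would be false. For a triangle with many isolated vertices, take $k=3$ and $\varepsilon=1/2$, and let $\tilde\Delta$ decrease to $2/5$: the right-hand side of (4) tends to infinity.
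- The statement in [6] shows the denominator $1-2\beta\sqrt L$. This is a misprint for $(1-2\beta)\sqrt L$, which appears in the last line of its proof and which we follow.

## 4. Application to colorings

To color $H$, we give a new color to the stable set found, and start again on the uncolored vertices with an independent vector $r$. Let $pN$ denote the right-hand side of (4).

**Corollary 1.** *Under the hypotheses of Theorem 1, suppose that every vertex lies in at most $\Delta_q$ hyperedges of dimension $q$, for each $q$. Then $t$ rounds color $H$ with probability at least $1-Ne^{-pt}$. In particular, $\chi(H)\le1+(\ln N)/p$.*

*Proof.* The hypergraph formed by the uncolored vertices and the hyperedges they contain satisfies the hypotheses of Theorem 1 with the same parameters. Whatever the earlier rounds were, each round therefore colors on average at least a fraction $p$ of the remaining vertices. After $t$ rounds, the expected number of uncolored vertices is at most $N(1-p)^t\le Ne^{-pt}$. Markov's inequality gives the first claim, and $t=\lfloor(\ln N)/p\rfloor+1$ gives the second. □

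An informal remark following the theorem in [6] announces a number of colors that does not depend on $N$. We do not claim such a bound, and with mean degrees alone it cannot hold. Consider the Kneser graph whose vertices are the $s$-subsets of a $3s$-set, two subsets being adjacent when they are disjoint. It has chromatic number $s+2$ [5], while the centered and normalized indicator vectors of the subsets are $3$-feasible. Adding isolated vertices makes the mean degree arbitrarily small, so one choice of $\Delta_2$ and $\varepsilon$ serves for all $s$.

## Concluding remarks

The proof sees a hyperedge only through the length of its centroid. This explains the parameter $\tilde\Delta$ of [6]: it is an upper bound on $\frac1N\sum_e\|w_e\|$. It also shows that the role of $\varepsilon$ is only to keep the threshold large, through (5).

Lemma 1 remains available when $k\le2$. For a 2-colorable 3-uniform hypergraph of mean degree at most $\Delta$, inequality (2) gives $\|w_e\|\le1/3$. Taking $c^2=\frac14\ln\Delta$, we obtain

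$$
\mathcal E(N'-m')\ \ge\ \frac{N\Phi(c)}{c}\Big(\frac89-\frac1{c^2}\Big),
$$

which is of order $N\Delta^{-1/8}/\sqrt{\ln\Delta}$ for large $\Delta$. This recovers the exponent $1/8$ behind the algorithm of [1].
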